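# Can Users Make a Recommender Explore? Collective Amplification Repairs Every Greedy Least-Squares Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fedorova, Kitch and Podimata showed that a collective can restore a suppressed item by uprating it. Their model has one round and stands in for a recommender that learns online from its own recommendations. We analyze the online system. The learner may use any model class containing the true preferences, including low-rank matrices. It fits its log by least squares and recommends greedily. Suppose that a badly served user uprates her favorite item with probability proportional to her loss. We prove that this uncoordinated rule gives square-root regret to every group of users at once. The overall regret matches, up to logarithms, the worst-case optimal rate of bandit algorithms designed to explore. We also determine the limits of collective action. For a class of complexity $D$, reaching average loss $\varepsilon$ takes $\Theta(D/\varepsilon)$ extra ratings in the worst case, while truthful collectives need $\Omega(D/\varepsilon^2)$. Protest that is too frequent can sustain itself and ruin the recommender, and we find the critical rate up to a constant factor. Finally, no algorithm that learns only from its own recommendations can match the guarantee for all groups.

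## 1 Introduction

A recommender system (RecSys) learns from the interactions that its recommendations produce. If it underestimates an item for some group, it stops showing that group the item, and the estimate may never be corrected. Users who notice this sometimes organize to seek out the suppressed content and exaggerate their interest in it.

Fedorova, Kitch and Podimata [9] began the theory of these movements. Their object of interest is online matrix completion. Since this combines a nonconvex fit with a repeated game, they replace it by a single round in which the learner truncates the singular value decomposition (SVD) of a fully reported matrix. For matrices with a block structure or a popularity gap, they give sufficient conditions for uprating one item to raise welfare.

A single round has no feedback loop. In a running system, the collective's ratings are diluted by ordinary traffic. They also change what is shown, which changes what is learned and who protests next. We therefore return to the two concerns of [9] with the loop closed.

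- **(Q1)** *Effectiveness and critical mass.* Can users repair an online learner that they can neither inspect nor modify? How much effort does this take?
- **(Q2)** *Platform design.* Does the repair damage the model or other users? Could the platform achieve the same result alone?

Our main finding is that amplification supplies the exploration that the learner lacks, whatever its model class.

### 1.1 Our Contributions

**Model.** In Section 2, users arrive at random for $T$ rounds and give noisy ratings. We require only that the learner's model fit the log nearly as well as the true preferences do. This covers rank-penalized matrix completion without any need to analyze how the fit is computed. Two parameters describe the learner: a statistical complexity $D$, and a dimension $k$ that is at most the number of items.

**Informal results: Users.** Under *proportional protest*, a user who loses $\ell$ on a recommendation uprates her favorite with probability $\lambda\ell$. She needs no information about the learner or anyone else. Section 3 answers Q1 in three parts.

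1. If $\lambda\le 1/(8k\log(1+kT))$, every group with a share $\rho$ of the traffic has regret at most $\sqrt{2\rho TD/\lambda}$ (Theorem 1). No block structure, spectral gap or diversity of users is assumed.
2. The rule reaches average loss $\varepsilon$ with $2D/\varepsilon$ extra ratings. In the worst case this is optimal up to a constant, even among fully informed and coordinated collectives. Truthful collectives need $\Omega(D/\varepsilon^2)$ ratings (Theorem 2).
3. The cap on $\lambda$ is optimal up to a constant, including its logarithm. At higher rates, regret can be nearly linear (Theorem 3).

**Informal results: Platform.** Section 4 answers Q2. The manipulated log yields an accurate model, and the improvement is asymptotically a Pareto improvement (Proposition 2). There are also instances where protest gives every group regret $O(\sqrt{\rho T}\log T)$, while any algorithm working alone leaves some group with regret $\Omega(\sqrt\rho\,T^{2/3})$ (Theorem 4).

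### 1.2 Related works

**Algorithmic collective action.** Hardt et al. [10] introduced the study of how large a collective must be to steer a learner. Battiloro et al. [7] treat several collectives, and Rastegarpanah et al. [16] add helpful ratings to matrix factorization. In these works and in [9], the learner's decisions do not determine its later data. Poisoning attacks on bandits [11] include that feedback, but aim to force an action chosen by the attacker.

**Greedy bandit learning.** Greedy learners often have linear regret [5], though they succeed in linear models with diverse contexts [6, 12]. Slivkins, Xu and Zuo [18] characterize when greedy least squares succeeds on an arbitrary finite class. Theorem 1 gives sublinear regret on both sides of their characterization, with the learner unchanged.

**Exploration through a biased fit.** Our closest technical antecedents are reward-biased estimation [13], feel-good Thompson sampling [21] and maximize-to-explore [15]. There the designer adds a value bonus to the objective. Kveton et al. [14] have the designer add pseudo-rewards instead. Lemma 3 below adapts the analysis of [15, 21] to a bonus created by users' ratings. It uses a separate potential for each user, as Xu and Zeevi [20] do. Weighting by accumulated loss goes back to Blackwell [8]. Our contribution is to show that users generate these weights without coordination, and to determine when the resulting feedback is stable.

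**Learning from corrections.** Coactive learning [17] and user-triggered supervision [3] design learners that recognize and exploit corrections. Our learner treats them as ordinary ratings. Song et al. [19] show that greedy fitting succeeds given a large truthful dataset covering a good policy. Theorem 2 shows that exaggeration can need quadratically less data than any truthful strategy.

## 2 Model & Preliminaries

**Notation.** Matrices are bold, $\mathbf x_u$ is row $u$ of $\mathbf X$, and $x_{u,i}$ is an entry. Logarithms are natural, and $x_+=\max(x,0)$.

The true preferences are $\mathbf R^\star\in[0,1]^{m\times n}$. A row may represent one person, or everyone who shares a feature profile. Rows arrive according to a distribution $\mu$, and we write $\langle g\rangle=\sum_u\mu(u)g(u)$. A *group* is any set $\mathcal S$ of rows. For each row, fix a favorite $i^\star(u)\in\arg\max_i r^\star_{u,i}$.

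### 2.1 Learner's protocol

The learner keeps a log of *records* $(u,i,y)$. A record's *residual* is $z=y-r^\star_{u,i}$, and we always assume $|z|\le1$. The record is *truthful* if $z$ has mean zero given the past and $(u,i)$.

The model class $\mathcal F\subseteq[0,1]^{m\times n}$ contains $\mathbf R^\star$. Let $L_t(\mathbf X)$ be the sum of $(x_{u,i}-y)^2$ over the log at the start of round $t$.

**Protocol 1 (Greedy learner with tolerance $A\ge0$).** Let $T\ge2$. The log starts with at most $T$ truthful records, representing any initial exploration. In each round $t=1,\dots,T$:

1. The learner chooses any $\widehat{\mathbf R}_t\in\mathcal F$ with
$$L_t(\widehat{\mathbf R}_t)\le L_t(\mathbf R^\star)+A.\tag{1}$$
For each $u$, it chooses a maximizer $\mathrm{top}_t(u)$ of row $u$ of $\widehat{\mathbf R}_t$.
2. A row $u_t\sim\mu$ arrives, independently of the past. It is shown $\mathrm{top}_t(u_t)$ and leaves a truthful record. We call this record *organic*.
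3. The collective may append further records.

Exact least squares has $A=0$, and a nonnegative regularizer adds its value at $\mathbf R^\star$ to $A$. An important example minimizes $L_t(\mathbf X)+\alpha^2\operatorname{rank}(\mathbf X)$. If every entry is logged once and $\mathbf X$ is unconstrained, the Eckart–Young theorem shows that this truncates the SVD at level $\alpha$. That is the learner of [9].

**Definition 1 (Complexity).** Let $N$ be the size of a smallest subset of $\mathcal F$ that approximates every member within $1/T$ in every entry. Let $k\ge1$ bound the dimension of $\operatorname{span}\{\mathbf x_u-\mathbf r^\star_u:\mathbf X\in\mathcal F\}$ for every $u$. Put
$$D=A+36\log N+16,\qquad H=k\log(1+kT).$$

One may always take $k=n$. Note that $H>1$.

The *loss* of row $u$ in round $t$ is $\ell_t(u)=r^\star_{u,i^\star(u)}-r^\star_{u,\mathrm{top}_t(u)}$. Collective action starts after round $t_0$, where $t_0=0$ unless stated otherwise. Put $G(u)=\sum_{t>t_0}\ell_t(u)$. A group's regret is its expected loss of welfare:
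$$\mathrm{Reg}(\mathcal S)=\mathbb E\sum_{t>t_0}\mathbf 1\{u_t\in\mathcal S\}\,\ell_t(u_t)=\mathbb E\langle\mathbf 1_{\mathcal S}\,G\rangle.$$
We write $\mathrm{Reg}$ for $\mathrm{Reg}([m])$.

### 2.2 Users' agency

Fix an uprating amount $\eta\in(0,1]$ and a target item $i^\circ(u)$ for each row.

**Definition 2 (Boost).** An *$\eta$-boost for $u$* is a freshly drawn random record $(v,i,y)$ with $i=i^\circ(u)$ and
$$\mathbb E\big[z\,(x_{v,i}-r^\star_{v,i})\big]=\eta\,(x_{u,i}-r^\star_{u,i})\qquad\text{for all }\mathbf X\in\mathcal F.$$

The *self-boost* $(u,i,r^\star_{u,i}+\eta)$ is always available.

The definition also allows allies with other tastes, as in [9]. Suppose that $\mathbf x_u=\sum_v\beta_v\mathbf x_v$ throughout $\mathcal F$, with $0<\|\beta\|_1\le1/\eta$. Choose ally $v$ with probability $|\beta_v|/\|\beta\|_1$, and let her report with residual $\eta\|\beta\|_1\operatorname{sign}(\beta_v)$. This is an $\eta$-boost for $u$. When $\beta\ge0$, the allies only uprate.

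**Definition 3 (Campaign and proportional protest).** A *campaign* has intensities $w_t(u)\in[0,\eta]$, determined by the history through step 1 of round $t$. In step 3, it appends an $\eta$-boost for $u_t$ with probability $w_t(u_t)/\eta$.

*Proportional protest* with rates $\lambda(u)\in[0,\eta]$ is the campaign with $i^\circ=i^\star$ and
$$w_t(u)=\lambda(u)\,\ell_t(u)\,\mathbf 1\{t>t_0\}.$$

For example, a fraction $\lambda(u)/\eta$ of the visitors with profile $u$ might be activists, each of whom boosts with probability equal to her loss. The other visitors do nothing and need not know their favorites.

## 3 When does amplification repair the learner?

### 3.1 Improving recommendations for every group

**Theorem 1 (Proportional protest repairs every greedy learner).** For any learner following Protocol 1, proportional protest with rates $\lambda(u)\le1/(8H)$ satisfies
$$\mathbb E\langle\lambda G^2\rangle\le2TD.$$
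In particular, every group $\mathcal S$ whose rates are at least $\lambda_0>0$ has
$$\mathrm{Reg}(\mathcal S)\le\sqrt{2\mu(\mathcal S)TD/\lambda_0}.$$

The groups need not be named in advance. A minority obtains its guarantee whether or not the majority takes part.

Suppose $\eta=1$ and everyone uses the rate $1/(8H)$. Then $\mathrm{Reg}\le4\sqrt{HTD}$. For least squares over a finite class, this is $\sqrt{nT\log|\mathcal F|}$ up to logarithms, the minimax rate for contextual bandits [2].

The proof is in Appendix A.2. The boosts for a row accumulate in proportion to its past loss, so a well-fitting model cannot greatly underestimate the favorites of badly served rows. If the model still serves them badly, it must overestimate what it shows them, and organic ratings expose that error. However, boosts also cause overestimation, which causes new losses and new boosts. The cap on $\lambda$ ensures that this effect consumes at most half of the progress.

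The theorem applies to the usual forms of matrix completion (proof in Appendix A.3).

**Corollary 1 (Online matrix completion).** Theorem 1 holds with the following parameters.

- **(a)** If the learner minimizes $L_t+\alpha^2\operatorname{rank}$ over matrices in $[0,1]^{m\times n}$ of rank at most $r$, then $k=n$ and $D=O(\alpha^2r+r(m+n)\log(rT))$.
- **(b)** If it fits item factors by least squares against fixed rank-$r$ user factors, then $k=n$ and $D=O(rn\log(rT))$. Moreover, some $r$ rows can supply $(1/r)$-boosts for everyone.
- **(c)** If it fits user factors by least squares against fixed rank-$r$ item factors, then $k=r$ and $D=O(rm\log(rT))$.

**Robustness.** Suppose bots adaptively insert at most $C$ further records. Each adds at most $1$ to $L_t(\mathbf R^\star)-L_t(\mathbf X)$. Thus (1) holds on the remaining log with tolerance $A+C$, and Theorem 1 holds with $D+C$ in place of $D$.

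A collective that does not know anyone's favorite can still promote items of its choice, as in [9]. A short campaign then secures nearly the welfare that those items would provide (proof in Appendix A.2).

**Proposition 1 (One-off campaigns).** Let the targets be arbitrary. Boost at every visit of $\mathcal S$ during the first $\tau\le T$ rounds, and never otherwise. If $B=\mu(\mathcal S)\tau>0$ is the expected number of boosts, then
$$\mathbb E\sum_{t=1}^T\mathbf 1\{u_t\in\mathcal S\}\big(r^\star_{u_t,i^\circ(u_t)}-r^\star_{u_t,\mathrm{top}_t(u_t)}\big)\le\frac{\mu(\mathcal S)TD}{2\eta B}+3HB.$$

### 3.2 The critical mass

Take $\eta=1$. A group protesting at a common rate $\lambda$ submits $\lambda\,\mathrm{Reg}(\mathcal S)$ boosts in expectation. Suppose $\mu(\mathcal S)T\ge16HD/\varepsilon^2$, and choose $\lambda=2D/(\mu(\mathcal S)T\varepsilon^2)$. Theorem 1 then gives average loss at most $\varepsilon$ per visit, using at most $2D/\varepsilon$ boosts in expectation.

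For a finite class, this number stays bounded however much traffic the platform receives. No strategy improves its order in general.

**Theorem 2 (Optimal effort requires exaggeration).** Let $d\ge1$, $0<\varepsilon\le1/72$ and $T\ge d/\varepsilon^2$. There is an instance with an exact least-squares learner, matrices of rank at most two, $k=1$ and $D\le41d$, with the following property.

Consider any collective that knows the instance, sees the log, and appends records between rounds, $B$ of them in expectation. If it achieves $\mathrm{Reg}\le\varepsilon T$, then
$$B\ge\frac{d}{216\,\varepsilon}.$$
If all its records are truthful, then $B\ge d/(220\,\varepsilon)^2$.

The proof is in Appendix A.4. Taking $B=0$ shows that this learner has linear regret when left alone.

These bounds also settle the trade-off when each extra record costs its author $c\ge8H$. The break-even rule, which boosts with probability $\ell/c$, gives regret plus cost at most $2\sqrt{2cTD}$. For $T\ge72^3cd$, apply Theorem 2 with $\varepsilon=(cd/T)^{1/2}$ and with $\varepsilon=(cd/T)^{1/3}$. In the worst case, every collective pays $\Omega(\sqrt{cdT})$, and every truthful one pays $\Omega((cd)^{1/3}T^{2/3})$.

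### 3.3 Too much protest

More participation does not always help.

**Theorem 3 (Self-sustaining protest).** Let $k\ge1$ and $0<a<1/4$. Suppose all rows use self-boosts with $\eta=1$ and protest at a common rate $\lambda\le1$.

- **(i)** If $\lambda\ge16/k$, there is an exact least-squares learner over $k+1$ matrices, with dimension $k$, whose regret is at most $k/2$ without protest and at least $0.4T$ with it.
- **(ii)** If $384/(a^2k\log T)\le\lambda\le16/k$, there is an instance of Protocol 1 with dimension at most $k$, $D=O(\log T)$ and $\mathrm{Reg}\ge T^{1-2a}/128$.

For fixed $k$ and large $T$, the worst-case regret therefore changes from $T^{1/2+o(1)}$ to $\Omega(T^{1-2a})$ when the rate $1/(8H)$ is multiplied by a constant depending only on $a$.

In (i), each boost supports many wrong models at once, and refuting them provokes more boosts. In (ii), fitting the old boosts of satisfied users compensates the learner for ignoring the new boosts of dissatisfied ones. The proof is in Appendix A.5.

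## 4 Should the platform prevent collective action?

### 4.1 Accuracy and bystanders

Define
$$q_t(u;\mathbf X)=\sum_{s<t}\big(x_{u,\mathrm{top}_s(u)}-r^\star_{u,\mathrm{top}_s(u)}\big)^2,\qquad q_t(u)=q_t(u;\widehat{\mathbf R}_t).$$
Then $\langle q_t\rangle/(t-1)$ is the current model's mean squared error on the distribution of past organic traffic. Without any campaign, Lemma 1 below gives $\mathbb E\langle q_t\rangle\le2D$.

**Proposition 2 (Protest does little harm).** Under the hypotheses of Theorem 1,
$$\frac1T\sum_{t=1}^T\mathbb E\langle q_t\rangle\le4D.$$
Suppose also that $T$ is even and $t_0=T/2$. Let $\ell^{\rm before}(u)$ and $\ell^{\rm after}(u)$ be the average losses in the two halves. Then
$$\mathbb E\big\langle(\ell^{\rm after}-\ell^{\rm before})_+^2\big\rangle\le260\,HD/T.$$

The second bound includes rows that never protest, and gains to one row cannot offset harm to another. It is an online counterpart of the Pareto improvement in [9]. The proof is in Appendix B.1.

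### 4.2 Redesign cannot replace the users

The platform could discard unsolicited ratings and explore by itself. It would lose the guarantee for all groups.

**Theorem 4 (No algorithm alone protects every group).** Let $T=s^3$ for an integer $s\ge2$. There are a distribution $\mu$ and a class $\mathcal F$ with $k=1$ and $|\mathcal F|\le T$ such that the following holds. For every algorithm that learns only from its own recommendations, some $\mathbf R^\star\in\mathcal F$ and some group $\mathcal S$ of positive mass satisfy
$$\mathrm{Reg}(\mathcal S)\ge\tfrac18\sqrt{\mu(\mathcal S)}\;T^{2/3}.$$

On the same class, Theorem 1 gives every group regret $O(\sqrt{\mu(\mathcal S)T}\log T)$. A platform must experiment on many groups to find the one it is failing, whereas protests come only from groups that are being failed. The proof is in Appendix B.2.

## 5 Discussion

**Assumptions and limitations.** We assume independent arrivals, squared loss and a class containing the truth. Activists in Theorem 1 know their own preferences, as users do in [9]. On a bounded rating scale, a self-boost needs room of size $\eta$ above the true rating.

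Our optimality statements concern worst-case classes. In Corollary 1(a), the dimension is $k=n$, and we do not claim the best rate attainable by a purpose-built completion algorithm. The learner in Theorem 3(ii) is chosen adversarially subject to (1). For exact least squares, our bounds on the critical rate differ by a logarithmic factor.

We also do not show that protest is an exact equilibrium. Under the break-even rule, a group's regret plus cost is at most $2\sqrt{2c\mu(\mathcal S)TD}$, so it can gain at most this much by deviating.

**Future work.** It would be useful to know whether the critical rate for exact low-rank fitting depends on the rank instead of the number of items. Another question is which guarantees for all groups survive when activists can name a better item but not the best one.

# Supplementary Material

## A Supplementary material for Section 3

### A.1 An inequality for all campaigns

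Fix a campaign and put $W_t(u)=\sum_{s<t}w_s(u)$. For $\mathbf X\in\mathcal F$, write
$$\Delta=\mathbf X-\mathbf R^\star,\qquad\Delta^\circ(u)=\Delta_{u,i^\circ(u)},\qquad\Gamma_t(\mathbf X)=L_t(\mathbf R^\star)-L_t(\mathbf X).$$
Condition (1) says that $\Gamma_t(\widehat{\mathbf R}_t)\ge-A$. We write $\Delta_t$ and $\Delta_t^\circ$ when $\mathbf X=\widehat{\mathbf R}_t$.

**Lemma 1.** For every $t$,
$$\mathbb E\big[\tfrac12\langle q_t\rangle-2\langle W_t\Delta_t^\circ\rangle\big]\le D-1.$$

*Proof.* Fix $\mathbf X\in\mathcal F$. Consider a record with residual $z$, at an entry where $\Delta$ equals $\delta$. It contributes $2z\delta-\delta^2$ to $\Gamma$, and this has absolute value at most $3|\delta|$.

A round has at most two records. Their total contribution $Y$ satisfies $|Y|\le6$ and $Y^2\le18\sum\delta^2$, where sums run over these records. Put $\theta=1/36$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
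$$e^{\theta Y}\le1+\theta\sum\big(2z\delta-\tfrac12\delta^2\big),\qquad e^{-\theta Y}\le1-\theta\sum\big(2z\delta-\tfrac32\delta^2\big).\tag{2}$$

Condition on the history through step 1 of round $t$. Truthfulness of the organic record and Definition 2 give $\mathbb E\sum z\delta=\langle w_t\Delta^\circ\rangle$. The organic record alone gives $\mathbb E\sum\delta^2\ge\sum_u\mu(u)\Delta_{u,\mathrm{top}_t(u)}^2$. Define
$$M_t(\mathbf X)=\Gamma_t(\mathbf X)+\tfrac12\langle q_t(\cdot\,;\mathbf X)\rangle-2\langle W_t\Delta^\circ\rangle.$$
By the first inequality in (2) and $1+x\le e^x$, the process $e^{\theta M_t(\mathbf X)}$ is a supermartingale. Applying the same inequality to each initial record gives $\mathbb Ee^{\theta M_1(\mathbf X)}\le1$. Hence $\mathbb Ee^{\theta M_t(\mathbf X)}\le1$.

By Jensen's inequality, the expected maximum of $M_t$ over the $N$ matrices of Definition 1 is at most $36\log N$.

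The log has at most $3T$ records, and $W_t\le T$. So the three terms of $M_t$ are Lipschitz in the entrywise maximum norm, with constants $12T$, $T$ and $2T$. It follows that $\mathbb EM_t(\widehat{\mathbf R}_t)\le36\log N+15$. Combining this with $\Gamma_t(\widehat{\mathbf R}_t)\ge-A$ proves the lemma. ∎

The next lemma combines two standard tools, barycentric spanners [4] and the elliptical potential [1]. We include the proof.

**Lemma 2.** Let $\mathcal V\subseteq\mathbb R^n$ be a subspace of dimension $p\le k$.

- **(a)** There is a basis matrix $\Phi\in[-1,1]^{n\times p}$ for $\mathcal V$ in which some $p$ rows form the identity.
- **(b)** For any items $i_1,\dots,i_T$, there are $h_t\ge0$ with $\sum_th_t\le H$ such that every $\mathbf x\in\mathcal V\cap[-1,1]^n$ satisfies
$$x_{i_t}^2\le h_t\Big(2+\sum_{s<t}x_{i_s}^2\Big)\qquad\text{for all }t.$$

*Proof.* The case $p=0$ is trivial. Otherwise, take any basis matrix and choose $p$ rows with the largest absolute determinant. Change basis so that these rows form the identity. Cramer's rule bounds every entry by $1$ in absolute value, proving (a).

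Let $\phi_i$ be the rows of $\Phi$, viewed as column vectors. Set
$$\mathbf V_t=\mathbf I/p+\sum_{s\le t}\phi_{i_s}\phi_{i_s}^\top,\qquad h_t=\phi_{i_t}^\top\mathbf V_t^{-1}\phi_{i_t}.$$
Write $\mathbf x=\Phi\mathbf v$. The coordinates of $\mathbf v$ are entries of $\mathbf x$, so $\|\mathbf v\|_2^2\le p$. Cauchy–Schwarz gives
$$x_{i_t}^2\le h_t\,\mathbf v^\top\mathbf V_t\mathbf v\le h_t\Big(2+\sum_{s<t}x_{i_s}^2\Big).$$
Also $\det\mathbf V_{t-1}=(1-h_t)\det\mathbf V_t$ and $\operatorname{tr}\mathbf V_T\le1+pT$. Therefore
$$\sum_th_t\le\log\frac{\det\mathbf V_T}{\det\mathbf V_0}\le p\log(1+pT)\le H.\qquad∎$$

Put $e_t(u)=(\Delta_t)_{u,\mathrm{top}_t(u)}$. Applying Lemma 2 to each row, on each sample path, gives
$$e_t(u)^2\le h_t(u)\big(q_t(u)+2\big),\qquad\sum_th_t(u)\le H.\tag{3}$$

**Lemma 3.** Let $\ell_t^\circ(u)=r^\star_{u,i^\circ(u)}-r^\star_{u,\mathrm{top}_t(u)}$. Every campaign satisfies
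$$\sum_{t=1}^T\mathbb E\big[2\langle W_t\ell_t^\circ\rangle+\tfrac14\langle q_t\rangle\big]\le T\big(D-\tfrac12\big)+4H\,\mathbb E\langle W_{T+1}^2\rangle.$$

*Proof.* The fitted rating of $\mathrm{top}_t(u)$ is at least that of $i^\circ(u)$. Thus $\ell_t^\circ\le e_t-\Delta_t^\circ$. By (3) and the AM–GM inequality,
$$2W_te_t\le4h_tW_t^2+\tfrac14(q_t+2).$$
Hence, for every row,
$$2W_t\ell_t^\circ+\tfrac14q_t\le\big(\tfrac12q_t-2W_t\Delta_t^\circ\big)+\tfrac12+4h_tW_t^2.$$
Average over rows, take expectations and apply Lemma 1. Then sum over $t$, using $\sum_th_tW_t^2\le HW_{T+1}^2$. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Here $\ell_t^\circ=\ell_t$ and $W_t=\lambda\sum_{t_0<s<t}\ell_s$. Since $\lambda\le1/(8H)\le1/8$, every row satisfies
$$2\sum_tW_t\ell_t=\lambda\Big(G^2-\sum_{t>t_0}\ell_t^2\Big)\ge\lambda G^2-\frac T8$$
and
$$4HW_{T+1}^2=4H\lambda^2G^2\le\tfrac12\lambda G^2.$$
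Substituting into Lemma 3 gives
$$\tfrac12\,\mathbb E\langle\lambda G^2\rangle+\tfrac14\sum_t\mathbb E\langle q_t\rangle\le TD.\tag{4}$$
This proves the first claim. For the second, Cauchy–Schwarz gives
$$\mathrm{Reg}(\mathcal S)^2\le\mu(\mathcal S)\,\mathbb E\langle\mathbf 1_{\mathcal S}G^2\rangle\le2\mu(\mathcal S)TD/\lambda_0.\qquad∎$$

*Proof of Proposition 1.* Let $\Lambda$ be the quantity to be bounded. We have $W_t=\eta\min(t-1,\tau)$ on $\mathcal S$, and $W_t=0$ elsewhere. On $\mathcal S$, this gives $W_t\ell_t^\circ\ge\eta\tau(\ell_t^\circ-\mathbf 1\{t\le\tau\})$. By Lemma 3,
$$2\eta\tau(\Lambda-B)\le TD+4H\mu(\mathcal S)\eta^2\tau^2.$$
Divide by $2\eta\tau$, and use $\tau=B/\mu(\mathcal S)$ and $1+2H\eta\le3H$. ∎

### A.3 Proof of Corollary 1

The bounds on $k$ are immediate. In (a), we may take $A=\alpha^2r$.

Apply Lemma 2(a) to the column space of $\mathbf X$, padding with zeros if needed. This gives $\mathbf X=\Phi\mathbf Q$ with inner dimension $r$, where all entries of both factors lie in $[-1,1]$. Group together the matrices whose factors lie in the same cell of a grid of side $1/(2rT)$. Two matrices in one cell differ by at most $1/T$ in each entry. Choosing one matrix from each nonempty cell gives $\log N=O(r(m+n)\log(rT))$.

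In (b), all columns lie in one fixed subspace. So $\Phi$ is fixed, and only $\mathbf Q$ needs to be covered. The matrix $\mathbf Q$ consists of $r$ fixed rows of $\mathbf X$. Every row is a fixed combination of these, with coefficients of $\ell_1$ norm at most $r$. The construction after Definition 2 gives the boosts. If all coefficients vanish, a record with zero residual suffices.

The covering bound in (c) follows by transposition. ∎

### A.4 Proof of Theorem 2

**The instance.** Put $\gamma=2\varepsilon\le1/36$. There are $d$ equally likely rows and two items, and the initial log is empty. Every matrix in $\mathcal F$ rates the popular item $1/2$. In each row separately, it rates the niche item either $1/2+\gamma$ or $1/2-\gamma$. Thus $k=1$ and $D\le36d\log2+16\le41d$.

The true niche rating is $1/2+\gamma$ in every row, and organic ratings are Bernoulli.

Fix a row $u$. Let $K$ be the running sum of $2y-1$ over its niche records. Least squares, with ties resolved toward the popular item, recommends the niche item exactly when $K>0$. Every record changes $K$ by at most $3$.

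We may assume $B<\infty$. The number of records then has finite expectation and all increments below are bounded. This justifies summing conditional drifts.

**A potential.** Put $Z=(K+1)_+$, $\beta=8\gamma$ and $\psi(Z)=1-e^{-\beta Z}$. An organic niche record occurs only when $Z>1$, and it moves $Z$ by $\pm1$ with probabilities $1/2\pm\gamma$. The drift of $\psi$ at such a record is
$$-e^{-\beta Z}(\cosh\beta-2\gamma\sinh\beta-1)\le-8\gamma^2e^{-\beta Z}.$$
Here we used $\cosh\beta\ge1+\beta^2/2$ and $\sinh\beta\le1.2\beta$.

For a niche record of the collective in row $u$, let $\xi$ be the conditional mean of the change in $Z$. By concavity, the drift of $\psi$ is at most $\beta\xi_+$. Set $J_u=1+\mathbb E\sum\xi_+$, summing over these records.

Initially $\psi\le\beta$, and $\psi$ is always nonnegative. Summing drifts gives
$$\mathbb E\psi(Z_t)\le\beta J_u,\qquad8\gamma^2\,\mathbb E\sum_{\rm organic}e^{-\beta Z}\le\beta J_u.$$
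Here $Z_t$ is the value at the start of round $t$. The second sum runs over the organic niche records of $u$, with $Z$ evaluated just before each one.

Now use $1=\psi(Z)+e^{-\beta Z}$ and the independence of $u_t$ from $Z_t$. The expected number of times that $u$ is shown the niche item is at most
$$\frac Td\,\beta J_u+\frac{J_u}\gamma\le\frac{9\gamma T}{d}J_u,$$
because $T\ge d/\gamma^2$.

If $\mathrm{Reg}\le\gamma T/2$, the niche item is shown at least $T/2$ times in expectation. The average $\bar J$ of the $J_u$ is then at least $1/(18\gamma)$, so
$$\bar J-1\ge\frac1{36\gamma}.\tag{5}$$

**Arbitrary collectives.** Since $\xi\le3$, we have $\bar J-1\le3B/d$. By (5), $B\ge d/(108\gamma)$.

**Truthful collectives.** Let $B_u$ be the expected number of the collective's niche records in row $u$. Each changes $K$ by $2\gamma$ in conditional mean, so $\xi\ge0$ by Jensen's inequality.

Put $U=(-K-1)_+$, so that $Z=K+1+U$. Initially $U=0$, and organic records do not change $U$. Hence
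$$J_u-1=2\gamma B_u+\mathbb EU_{\rm final}.$$
As a function of $K$, the quantity $U^2$ is nonincreasing and has a $2$-Lipschitz derivative. Each of these records therefore raises its conditional mean by at most $9$. It follows that $\mathbb EU_{\rm final}\le3\sqrt{B_u}$.

Averaging over rows gives $\bar J-1\le2\gamma B/d+3\sqrt{B/d}$. With $x=\gamma\sqrt{B/d}$, inequality (5) becomes $2x^2+3x\ge1/36$. This forces $x\ge1/110$, so $B\ge d/(110\gamma)^2$. ∎

### A.5 Proof of Theorem 3

Both instances have items $0,1,\dots,k$, noiseless organic ratings and an empty initial log.

**Part (i).** There is one row. It rates item $0$ at $1/2$ and all other items at $0$. The class consists of $\mathbf R^\star$ and $\mathbf X^1,\dots,\mathbf X^k$. The matrix $\mathbf X^j$ rates item $0$ at $3/4$, item $j$ at $1$, and the rest at $0$. The learner resolves ties against $\mathbf R^\star$.

Without protest, showing item $j$ refutes $\mathbf X^j$ permanently. The regret is therefore at most $k/2$.

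Now consider protest, up to the first time item $0$ is shown. Each round produces a boost with probability $\lambda/2$. Draw these independent coins in advance, and let $b_t$ count the successes among the first $t$. If item $j$ has been shown $\nu_j$ times in the first $t$ rounds, then
$$\Gamma_{t+1}(\mathbf X^j)=\tfrac7{16}b_t-\nu_j.$$
Some $j$ has $\nu_j\le\lfloor t/k\rfloor$. So item $0$ is never shown provided that $b_{sk}\ge16s/7$ for every $s\ge1$.

Since $\mathbb Eb_{sk}\ge8s$, Markov's inequality applied to $e^{-b_{sk}}$ gives
$$\Pr(b_{sk}<16s/7)\le\exp\big(16s/7-8s(1-e^{-1})\big)\le e^{-2s}.$$
These probabilities sum to less than $0.2$. With probability at least $0.8$, every round therefore has loss $1/2$.

**Part (ii).** Put $\gamma=T^{-a}/32$. The rows are $1,\dots,T+1$, with $\mu(\{u\ge s\})=s^{-a}$ for $1\le s\le T+1$. Every row rates item $0$ at $1/2-\gamma$ and all other items at $1/2$. Its designated favorite is item $1$.

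Consider the following schedule. In round $t$, rows $u>t$ receive item $0$, and rows $u\le t$ receive item $j_t=1+(t\bmod k)$. For $u\le t$, put
$$\omega_u=\lambda\gamma(u-1),\qquad Z_{t,u}=\omega_u+2+\frac{2(t-u)}k,\qquad\delta_{t,u}=\frac{\omega_u}{2Z_{t,u}}\le\frac12.$$
Obtain $\mathbf X^t$ from $\mathbf R^\star$ by two changes:

- In rows $u>t$, lower items $1,\dots,k$ by $\gamma$.
- In rows $u\le t$, raise the items in $\{1,j_t\}$ by $\delta_{t,u}$.

The schedule for round $t$ is greedy for $\mathbf X^t$. The class $\{\mathbf R^\star,\mathbf X^1,\dots,\mathbf X^T\}$ has dimension at most $k$. Take $A=1+36\log(2T)$, so that $D=O(\log T)$.

The learner uses $\mathbf X^t$ and follows the schedule for as long as (1) permits. Afterwards it uses $\mathbf R^\star$. To bound the probability of a switch, we analyze the process that always follows the schedule.

In this process, $W_t$ and $q_t(\cdot\,;\mathbf X^t)$ are deterministic. The second inequality in (2) gives
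$$\mathbb Ee^{-\theta\Gamma_t(\mathbf X^t)}\le e^{-\theta\langle g_t\rangle},\qquad g_t=2W_t\Delta^\circ-\tfrac32\big(W_t(\Delta^\circ)^2+q_t(\cdot\,;\mathbf X^t)\big),$$
where $\Delta=\mathbf X^t-\mathbf R^\star$. We claim that $\langle g_t\rangle\ge-1$.

For $u>t$, we have $W_t(u)\le\lambda\gamma t$, $\Delta^\circ(u)=-\gamma$ and $q_t(u;\mathbf X^t)=0$. These rows contribute at least
$$-3\lambda\gamma^2t\,(t+1)^{-a}.\tag{6}$$

For $u\le t$, we have $W_t(u)=\omega_u$. Each of the items $1,\dots,k$ has been scheduled for $u$ at most $1+(t-u)/k$ times. Hence
$$g_t(u)\ge2\omega_u\delta_{t,u}-\tfrac32Z_{t,u}\delta_{t,u}^2\ge\frac{\omega_u^2}{2Z_{t,u}}\ge0.$$

If $\lambda\gamma t<2$, then (6) is at least $-6\gamma$, and the claim follows. Otherwise $t\ge64$. For $t/2<u\le t$, we then have
$$\omega_u\ge\frac{\lambda\gamma t}4,\qquad Z_{t,u}\le2\lambda\gamma t+\frac{2(t-u)}k,\qquad\mu(u)\ge\frac{a(t+1)^{-a}}{2t}.$$
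Comparison with an integral, together with $k\lambda\le16$, gives
$$\sum_{t/2<u\le t}\frac1{Z_{t,u}}\ge\frac k2\log\Big(1+\frac1{2k\lambda\gamma}\Big)\ge\frac{ka}2\log T.$$
These rows therefore contribute at least
$$\frac{a^2\lambda k\log T}{128}\,\lambda\gamma^2t\,(t+1)^{-a}.$$
The first factor is at least $3$, so this cancels (6) and proves the claim.

By Markov's inequality, $\Pr(\Gamma_t(\mathbf X^t)<-A)\le e^{-\theta(A-1)}=1/(2T)$. With probability at least $1/2$, the learner thus follows the whole schedule, in which case $G(T+1)=\gamma T$. Hence
$$\mathrm{Reg}\ge\tfrac12\gamma T(T+1)^{-a}\ge T^{1-2a}/128.\qquad∎$$

## B Supplementary material for Section 4

### B.1 Proof of Proposition 2

The first claim follows from (4).

For the second, fix a row $u$ and let $\bar\ell_t=t^{-1}\sum_{s\le t}\ell_s$. For each $s<t$, greediness in round $t$ gives
$$\ell_t-\ell_s\le e_t-(\Delta_t)_{u,\mathrm{top}_s(u)}.$$
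Average over $s<t$, and apply (3) and Cauchy–Schwarz. This yields
$$\ell_t-\bar\ell_{t-1}\le\Big(\sqrt{h_t}+\frac1{\sqrt{t-1}}\Big)\sqrt{q_t+2}.$$
Since $t_0=T/2$, we have $\sum_{t>t_0}1/(t-1)\le1$ and
$$\ell^{\rm after}-\ell^{\rm before}=2(\bar\ell_T-\bar\ell_{t_0})=2\sum_{t>t_0}\frac{\ell_t-\bar\ell_{t-1}}t.$$
Another application of Cauchy–Schwarz gives
$$(\ell^{\rm after}-\ell^{\rm before})_+^2\le\frac{32(H+1)}{T^2}\sum_{t>t_0}(q_t+2).$$
Average over rows, take expectations and use (4). The result is at most $32(H+1)(4D+1)/T$. Since $H\ge1$ and $D\ge16$, this is at most $260HD/T$. ∎

### B.2 Proof of Theorem 4

Take $d=s^2$ equally likely rows, two items and noiseless ratings. Every row rates the popular item $1/2$. In $\mathbf X^0$, every row rates the niche item $0$. In $\mathbf X^j$, for $1\le j\le d$, row $j$ rates it $1$ and the other rows rate it $0$. This class has $k=1$ and $d+1\le T$ members.

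Let $p_j$ be the probability, under $\mathbf X^0$, that the algorithm ever shows row $j$ the niche item. If every $p_j\ge1/4$, then under $\mathbf X^0$,
$$\mathrm{Reg}([d])\ge d/8=T^{2/3}/8.$$

Otherwise, choose $j$ with $p_j<1/4$. Couple the runs under $\mathbf X^0$ and $\mathbf X^j$ by using the same arrivals and internal randomness. They agree until row $j$ is shown the niche item. Under $\mathbf X^j$, it is therefore never shown that item with probability greater than $3/4$.

The number of visits of row $j$ is binomial with integer mean $s$, so it is at least $s$ with probability at least $1/2$. Both events hold with probability at least $1/4$, and each such visit loses $1/2$. Hence
$$\mathrm{Reg}(\{j\})\ge s/8=\tfrac18\sqrt{\mu(j)}\;T^{2/3}.\qquad∎$$
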